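\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Worst-Case Inter-Event Times for Nonlinear\\ Time-Delay Systems with Decaying Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how short the inter-event times can be when a nonlinear time-delay system is controlled by the event-triggering rule of Zhang, Gharesifard and Braverman. Their guaranteed minimum inter-event time decays exponentially with the delay. Under the same Lyapunov and Lipschitz conditions, we obtain a bound in which the delay does not appear and which holds for infinite delay. The bound has exponent $\nu=\mu/(\mu-b)$ in the ratio of the threshold to the size of the solution, where $\mu$ is the dissipation rate of the Lyapunov functional and $b$ is the decay rate of the threshold. Scalar linear time-invariant systems show that this exponent cannot be improved, either for this rule or for any continuous positive threshold that is nonincreasing in time and has the same convergence guarantee. For purely time-dependent thresholds and globally Lipschitz systems with a linear error gain $\gamma>\mu$, we find the exact asymptotics of the worst case for large delays and initial functions. In that setting, the worst long-run inter-event time equals $((\mu-b)/2\gamma)^{\nu}$, up to factors polynomial in $\nu$, as $b$ approaches $\mu$. Two examples illustrate the bounds.
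\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{A}{n} event-triggered controller holds its input constant until a measurement error reaches a threshold \cite{Tabuada}. Such a controller can be implemented only if consecutive updates are far enough apart for the hardware to follow them \cite{BH}. The size of the minimum inter-event time therefore matters as much as its existence, and a designer needs to know which data of the problem determine it.

Time delay makes this question harder. The state of a delay system can pass through the origin at nonzero speed, so a threshold proportional to the current state may trigger infinitely many updates in finite time, which is called Zeno behavior \cite{ZG}. One remedy is to test the triggering condition only on a time grid (see, e.g., \cite{BP}). Another is to add an exponentially decaying term to the threshold, as is common in consensus problems \cite{SDJ,ZJ}. Zhang, Gharesifard and Braverman \cite{ZGB} developed the second approach for general nonlinear delay systems. They start from a Lyapunov functional with dissipation rate $\mu$, and combine a state-dependent term of weight $\sigma$ with the term $ae^{-bt}$. Their rule uses neither the value of the delay $\tau$ nor stored past states. For $b<\mu-\sigma$ and under Lipschitz conditions, they prove a positive minimum inter-event time. Unlike the rule, this guarantee depends on the delay: it is of order $e^{-b\tau}$.

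Subsequent work has strengthened other conclusions of \cite{ZGB}. The same authors proved asymptotic stability and excluded Zeno behavior for every $b>0$ in \cite{Note}, keeping the earlier bound on the inter-event times. For linear systems, a related rule based on a Halanay inequality was given in \cite{Halanay} (see also \cite{Comment}), and its bound again contains an exponential of the delay. Linear multi-agent systems with infinite distributed input delays were treated in \cite{DZ}. For linear infinite-dimensional systems, positive inter-event times were obtained for compact feedback operators in \cite{WS}, while \cite{BBELL} shows that an unbounded generator can rule out any dwell time that is independent of the data. To our knowledge, it has not been decided whether the factor $e^{-b\tau}$ in \cite{ZGB} is necessary, and no matching examples have been given.

\textit{Statement of Contributions.} We show that the effect of the delay saturates, and we find the level at which it does so. Put $\nu=\mu/(\mu-b)$.
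\begin{itemize}
\item Under the conditions used for the minimum inter-event time in \cite{ZGB}, the inter-event times have an explicit lower bound that depends only on the Lyapunov data, the Lipschitz constants, the design parameters and the size of the initial function. It also holds for $\tau=\infty$ (Theorem~\ref{Th.free}).
\item Consider globally Lipschitz systems with prescribed constants and a linear error gain $\gamma>\mu$, and initial functions of size $R$. For large $R/a$ and $\tau$, the worst inter-event time is of order
\[
\max\left\{\frac{a}{LR}e^{-b\tau},\ \frac{2}{L}\Big(\frac{a}{2R}\Big)^{\nu}\right\},
\]
where $L$ is the Lipschitz constant with respect to the history. For $\sigma=0$ this expression is asymptotically exact (Theorem~\ref{Th.exact}). No continuous positive threshold that is nonincreasing in time, and gives the same convergence guarantee, achieves a better order (Theorem~\ref{Th.all}).
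\item In the same class and for $\sigma=0$, the worst long-run inter-event time is $((\mu-b)/2\gamma)^{\nu}$, up to factors polynomial in $\nu$, as $b\to\mu$. A planar time-invariant system triggers periodically at this rate forever (Theorem~\ref{Th.steady}).
\end{itemize}
Thus the estimate of \cite{ZGB} has the right order for delays up to $\ln(2R/a)/(\mu-b)$, and is exponentially conservative beyond that point. Throughout, independence of the delay is meant for given Lyapunov and Lipschitz constants. For a particular plant, those constants may themselves depend on $\tau$.

Section~\ref{Sec2} describes the system and recalls the known bound. Section~\ref{Sec3} contains the main results and their proofs. Numerical values are worked out in Section~\ref{Sec4}, and Section~\ref{Sec5} lists the questions that remain open.

\section{Preliminaries}\label{Sec2}

We write $\mathbb{R}^+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{D}^+$ for the upper right Dini derivative. The classes $\mathcal{K}$ and $\mathcal{K}_\infty$ have their usual meaning. For $0<\tau<\infty$, let $\mathcal{C}_\tau$ be the space of continuous maps from $[-\tau,0]$ to $\mathbb{R}^n$. Let $\mathcal{C}_\infty$ consist of the bounded, uniformly continuous maps on $(-\infty,0]$. Both carry the unweighted supremum norm $\|\cdot\|_\tau$. The history of $x$ at time $t$ is $x_t(s)=x(t+s)$.

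Take $t_0=0$ and consider the system
\[
\dot x(t)=f\big(t,x_t,k(x(t_i))\big),\quad t\in[t_i,t_{i+1}),\qquad x_0=\varphi\in\mathcal{C}_\tau .
\]
With the measurement error $\epsilon(t)=x(t_i)-x(t)$ and the map $F(t,\phi,w)=f(t,\phi,k(\phi(0)+w))$, it becomes
\begin{equation}\label{sys}
\dot x(t)=F(t,x_t,\epsilon(t)).
\end{equation}
Every $F$ arises in this way, since one can take $k(x)=x$ and $f(t,\phi,u)=F(t,\phi,u-\phi(0))$. We therefore specify systems through $F$. The first hypothesis is the input-to-state stability condition of \cite{ZGB}.

\begin{assumption}\label{A1}
There are a functional $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$ with $V_2$ locally Lipschitz in $\phi$, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$ and $\chi\in\mathcal{K}$, and $\mu>0$ such that
\begin{itemize}
\item[(i)] $\alpha_1(\|\phi(0)\|)\le V_1(t,\phi(0))\le\alpha_2(\|\phi(0)\|)$;
\item[(ii)] $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_\tau)$;
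\item[(iii)] along every solution of \eqref{sys}, for any initial data and any piecewise right-continuous input $\epsilon$, the function $v(t)=V(t,x_t)$ is continuous and
\[
\mathrm{D}^+v(t)\le-\mu v(t)+\chi(\|\epsilon(t)\|).
\]
\end{itemize}
\end{assumption}

The functionals constructed below are independent of $t$, are globally Lipschitz, and satisfy $V(0)=0$ and $V(\phi)\ge\|\phi(0)\|$. For them, (i) and (ii) hold with $V_1=\|\phi(0)\|$ and $V_2=V-V_1$, so only (iii) needs checking.

The second hypothesis states the Lipschitz conditions in the form in which they enter the proof in \cite{ZGB}.

\begin{assumption}\label{A2}
The functions $\alpha_1^{-1}$ and $\chi$ are Lipschitz on bounded sets. The map $F$ is piecewise continuous in $t$, and $F(t,0,0)=0$. On every bounded subset of $\mathcal{C}_\tau\times\mathbb{R}^n$ there are constants $L$ and $L_0$ such that, for all $t$,
\begin{align}\label{Lip}
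&\|F(t,\phi,w)-F(t,\psi,w')\|\le L\|\phi-\psi\|_\tau\notag\\
&\qquad\qquad+L_0\big(\|\phi(0)-\psi(0)\|+\|w-w'\|\big).
\end{align}
\end{assumption}

Under this assumption, solutions are unique and can be continued while they remain bounded. If $L_2$ and $L_3$ are Lipschitz constants of $f(t,\phi,k(y))$ in $\phi$ and in $y$, then \eqref{Lip} holds with $L=L_2$ and $L_0=L_3$.

The event times of \cite{ZGB} are
\begin{align}\label{rule}
t_{i+1}=\inf\big\{t>t_i\mid{}&\chi(\|x(t_i)-x(t)\|)\notag\\
&\ge\sigma\alpha_1(\|x(t)\|)+\chi(ae^{-bt})\big\}.
\end{align}
We always take $a>0$, $\sigma\ge0$ and $0<b<\mu-\sigma$, and write $\Delta_i=t_{i+1}-t_i$. Let $\gamma$ be a Lipschitz constant of $\chi$ on $[0,a]$, and define
\begin{equation}\label{const}
\begin{aligned}
d&=\mu-b, & \nu&=\mu/d,\\
\omega&=b/\mu=1-1/\nu, & G&=\gamma/(d-\sigma).
\end{aligned}
\end{equation}
The next result is quoted for comparison only.

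\begin{theorem}[{\cite[Theorem 2 and its proof]{ZGB}}]\label{Th.old}
Let $\tau<\infty$, and let Assumptions~\ref{A1} and~\ref{A2} hold. Put $M_0=\alpha_2(\|\varphi(0)\|)+\alpha_3(\|\varphi\|_\tau)+aG$, and let $L_1$ be a Lipschitz constant of $\alpha_1^{-1}$ on $[0,M_0]$. Then $\Delta_i\ge T^*$, where $T^*$ is the positive root of
\[
ae^{-bT}=\frac{L_1L_2M_0e^{b\tau}}{b}\big(1-e^{-bT}\big)+L_1L_3M_0T .
\]
\end{theorem}

Dropping the last term and using $e^{bT}-1\ge bT$ shows that
\begin{equation}\label{old}
T^*\le \frac{a\,e^{-b\tau}}{L_1L_2M_0}.
\end{equation}

\section{Bounds on the Inter-Event Times}\label{Sec3}

Fix $M\ge\max\{V(0,\varphi),aG\}$, let $L_1$ be a Lipschitz constant of $\alpha_1^{-1}$ on $[0,M]$, and put
\[
Q=\max\{L_1M,\ \|\varphi\|_\tau,\ a\}/a .
\]
The number $Q$ measures the size of the solution in units of the threshold. Let \eqref{Lip} hold for histories of norm at most $aQ$ and errors of norm at most $2aQ$.

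Rule \eqref{rule} and Assumption~\ref{A1} give $\mathrm{D}^+v\le-(\mu-\sigma)v+\gamma ae^{-bt}$. By comparison,
\[
e^{bt}v(t)\le aG+(M-aG)e^{-(d-\sigma)t}\le M .
\]
Consequently,
\begin{equation}\label{env}
\|x(t)\|\le L_1v(t)\le q(t)\,ae^{-bt},
\end{equation}
where
\[
q(t)=L_1\big(G+(M/a-G)e^{-(d-\sigma)t}\big)
\]
is nonincreasing and at most $Q$.

The factor $e^{b\tau}$ in Theorem~\ref{Th.old} comes from a bound on the speed $\|\dot x\|$. An event, however, requires a displacement. We estimate the displacement by comparing $x$ with the solution obtained when the measurement error is switched off $H$ time units earlier. The two solutions share their remote past, which therefore cancels in \eqref{Lip}. In the following lemma, part (a) is the estimate of \cite{ZGB} and part (b) is the new one.

\begin{lemma}\label{L.restart}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $t_{i+1}<\infty$.
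\begin{itemize}
\item[(a)] $1\le\Delta_i\big(b+3L_0Q+LQe^{b\min\{t_i,\tau\}}\big)$.
\item[(b)] If $0\le H\le t_i$ and $\bar q=q(t_i-H)$, then
\[
1-2\bar qe^{-dH}\le\Delta_i\big(b+4L_0\bar q+2L\bar qe^{bH}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho_i=ae^{-bt_i}$. Since $\chi$ is strictly increasing, \eqref{rule} implies
\begin{equation}\label{move}
\|x(t_{i+1})-x(t_i)\|\ge\rho_ie^{-b\Delta_i}\ge\rho_i(1-b\Delta_i).
\end{equation}
On $[t_i,t_{i+1})$, inequality \eqref{env} and $\|\varphi\|_\tau\le aQ$ give $\|x(t)\|\le Q\rho_i$, $\|\epsilon(t)\|\le2Q\rho_i$ and $\|x_t\|_\tau\le Q\rho_ie^{b\min\{t_i,\tau\}}$. Bounding $\|\dot x\|$ by \eqref{Lip} and using \eqref{move} proves (a).

For (b), let $s=t_i-H$ and let $z$ solve
\[
\dot z(t)=F(t,z_t,0)\quad(t\ge s),\qquad z_s=x_s .
\]
Assumption~\ref{A1} gives $V(t,z_t)\le v(s)e^{-\mu(t-s)}$. Thus $z$ exists for all $t\ge s$, and \eqref{env} yields
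\[
\|z(t)\|\le\bar q\rho_ie^{bH}e^{-\mu(t-s)}\qquad(t\ge s).
\]
In particular,
\begin{equation}\label{zsmall}
\|z(t)\|\le\bar q\rho_ie^{-dH}\qquad(t\ge t_i).
\end{equation}
The functions $x$ and $z$ agree up to time $s$, and after that time each is bounded by $\bar q\rho_ie^{bH}$. Hence $\|x_t-z_t\|_\tau\le2\bar q\rho_ie^{bH}$, whatever the value of $\tau$. On $[t_i,t_{i+1})$, both $\|x(t)-z(t)\|$ and $\|\epsilon(t)\|$ are at most $2\bar q\rho_i$. By \eqref{Lip},
\[
\|\dot x(t)-\dot z(t)\|\le\big(2L\bar qe^{bH}+4L_0\bar q\big)\rho_i
\]
on that interval. Integrating and using \eqref{zsmall} at both endpoints, we get
\[
\frac{\|x(t_{i+1})-x(t_i)\|}{\rho_i}\le2\bar qe^{-dH}+\Delta_i\big(2L\bar qe^{bH}+4L_0\bar q\big).
\]
Together with \eqref{move}, this proves (b).
\end{proof}

Our first result follows by choosing $H$.

\begin{theorem}\label{Th.free}
Let $0<\tau\le\infty$, let Assumptions~\ref{A1} and~\ref{A2} hold, and let the event times be given by \eqref{rule} with $a>0$, $\sigma\ge0$ and $0<b<\mu-\sigma$. Then every inter-event time satisfies
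\begin{equation}\label{new}
\Delta_i\ge T(Q):=\frac{1}{\nu\big(b+4L_0Q+eL(2Q)^{\nu}\big)} .
\end{equation}
If there are infinitely many events, then, with the same constants $L$ and $L_0$,
\begin{equation}\label{newlim}
\liminf_{i\to\infty}\Delta_i\ge T\big(\max\{L_1G,1\}\big).
\end{equation}
\end{theorem}

\begin{proof}
Define $H>0$ by $e^{dH}=2Q/\omega$. Since $b/d=\nu-1$ and $\omega^{-(\nu-1)}=(1+\frac1{\nu-1})^{\nu-1}\le e$, we have $2Qe^{bH}\le e(2Q)^\nu$. If $t_i\le H$, then \eqref{new} follows from Lemma~\ref{L.restart}(a). If $t_i>H$, apply Lemma~\ref{L.restart}(b). Since $\bar q\le Q$, its left side is at least $1-\omega=1/\nu$, and \eqref{new} follows again.

In particular, the event times do not accumulate. Let $Q'>\max\{L_1G,1\}$ and define $H$ with $Q'$ in place of $Q$. For all large $i$ we have $t_i>H$ and $q(t_i-H)\le Q'$, so the same argument gives $\Delta_i\ge T(Q')$. Letting $Q'$ decrease to $\max\{L_1G,1\}$ proves \eqref{newlim}.
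\end{proof}

\begin{remark}
No fading-memory condition is imposed on $F$. Inequality \eqref{Lip} allows the remote past to affect the velocity as strongly as the recent past. The Lyapunov functional alone prevents this effect from accumulating into a displacement as large as the threshold.
\end{remark}

For fixed Lipschitz constants, Theorem~\ref{Th.old} gives a bound of order $Q^{-1}e^{-b\tau}$, and Theorem~\ref{Th.free} gives one of order $Q^{-\nu}$. To decide whether the larger exponent is necessary, we fix the constants and study the worst system.

\begin{definition}\label{D.class}
Fix $\mu>0$, $\gamma>\mu$, $L>0$ and $L_0\ge\gamma$. The class $\mathcal{S}_\tau$ consists of all pairs $(F,V)$ on $\mathcal{C}_\tau$, in any dimension, that satisfy Assumptions~\ref{A1} and~\ref{A2} with $\alpha_1(s)=s$ and $\chi(s)=\gamma s$, and for which \eqref{Lip} holds globally. The functions $\alpha_2$ and $\alpha_3$ are not prescribed. The size of an initial function is $\max\{\|\varphi\|_\tau,V(0,\varphi)\}$.
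\end{definition}

The restriction $\gamma>\mu$ is natural. If $\gamma<\mu$, then taking $\epsilon=-x$ in Assumption~\ref{A1} shows that the constant input $k(0)$ already stabilizes the system. Define
\[
\tau_R=\min\Big\{\tau,\ \frac1d\ln\frac{2R}{a}\Big\}
\]
and
\begin{equation}\label{Theta}
\Theta=\frac{a}{LR}e^{-b\tau_R}=\max\Big\{\frac{a}{LR}e^{-b\tau},\ \frac2L\Big(\frac a{2R}\Big)^\nu\Big\}.
\end{equation}

Our first examples are scalar, linear and time-invariant, with two nearby delays:
\begin{align}\label{scalar}
\dot x(t)={}&-\mu x(t)-\ell\epsilon(t)\notag\\
&+\frac L2\big(x(t-r)-e^{-\mu h}x(t-r-h)\big).
\end{align}
We analyze them with two classical devices: a model transformation that absorbs the delayed terms into an integral, and a weighted maximum of Razumikhin type (see \cite{Fridman} for background). For scalar $\phi$, set
\begin{align*}
N(\phi)&=\max_{-r-h\le s\le0}e^{\mu s}|\phi(s)|,\\
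W(\phi)&=\frac L2\int_{-h}^0e^{\mu s}\phi(s-r)\dd s .
\end{align*}
Along \eqref{scalar}, the function $y(t)=x(t)-W(x_t)$ satisfies
\begin{equation}\label{y}
\dot y=-\mu y-\ell\epsilon .
\end{equation}

\begin{lemma}\label{L.scalar}
Let $r,h>0$ with $r+h\le\tau$. Suppose that $\frac12Lhe^{\mu r}\le\theta<1$ and $\ell=(1-\theta)\gamma$. Then \eqref{scalar} belongs to $\mathcal{S}_\tau$ with
\[
V(\phi)=\max\Big\{N(\phi),\ \frac{|\phi(0)-W(\phi)|}{1-\theta}\Big\}\le\frac{1+\theta}{1-\theta}\|\phi\|_\tau .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{Lip} holds because $\mu,\ell\le L_0$. We have $|W|\le\theta N$ and $|\phi(0)|\le N(\phi)\le\|\phi\|_\tau$, which give the bounds on $V$. For $t'>t$, put
\[
B=e^{\mu t}V(x_t)+\gamma\int_t^{t'}e^{\mu s}|\epsilon(s)|\dd s .
\]
By \eqref{y}, $e^{\mu s}|y(s)|\le(1-\theta)B$ on $[t,t']$. Let $B'$ be the maximum of $e^{\mu s}|x(s)|$ on $[t-r-h,t']$. If it is attained at some $s\le t$, then $B'\le e^{\mu t}N(x_t)\le B$. Otherwise, $x(s)=y(s)+W(x_s)$ gives $B'\le(1-\theta)B+\theta B'$, and again $B'\le B$. Thus $e^{\mu t'}V(x_{t'})\le B$. Letting $t'\downarrow t$ yields condition (iii).
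\end{proof}

These systems limit every rule of the form
\begin{equation}\label{general}
t_{i+1}=\inf\big\{t>t_i\mid\|x(t_i)-x(t)\|\ge\rho(t,\|x(t)\|)\big\},
\end{equation}
where $\rho:\mathbb{R}^+\times\mathbb{R}^+\to(0,\infty)$ is continuous and nonincreasing in $t$. On $\mathcal{S}_\tau$, rule \eqref{rule} is the case $\rho(t,s)=(\sigma/\gamma)s+ae^{-bt}$. Solutions under \eqref{general} are global, since $F$ is globally Lipschitz and $\rho$ has a positive minimum on compact sets.

A rule with a huge threshold produces few events, so some performance requirement is needed. We impose it on the single system
\begin{equation}\label{test}
\dot x(t)=\beta x(t-1)-\gamma x(t_i),
\end{equation}
where $\beta=\min\{L,(\gamma-\mu)e^{-\mu}\}$. This system belongs to $\mathcal{S}_\tau$ for $\tau\ge1$. Indeed, take $V_1=|\phi(0)|$ and $V_2=\beta\int_{-1}^0e^{\mu(s+1)}|\phi(s)|\dd s$. Then
\[
\mathrm{D}^+v\le(\beta e^\mu-\gamma)|x|-\mu V_2+\gamma|\epsilon|\le-\mu v+\gamma|\epsilon| .
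\]

\begin{theorem}\label{Th.all}
Let $a>0$, $0<b<\mu$ and $K\ge1$. Suppose that, under a rule \eqref{general}, all solutions of \eqref{test} with $\|\varphi\|_\tau\le a$ satisfy
\begin{equation}\label{perf}
|x(t)|\le Kae^{-bt}\qquad(t\ge0).
\end{equation}
Then there is a constant $C$, depending only on $K,b,\mu,\gamma,L$, with the following property. Whenever $\min\{R/a,\tau\}\ge C$, there are a system \eqref{scalar} in $\mathcal{S}_\tau$ with $V(\phi)\le3\|\phi\|_\tau$, and an initial function of size at most $R$, for which the rule triggers at least $1/(C\Theta)$ events in a time interval of length one.
\end{theorem}

\begin{proof}
Put $C_1=16Ke^b$, and choose $C_2\ge1$ with $C_1e^{-dC_2}\le1/2$. Define
\[
r=\tau_R-C_2,\qquad h=\frac{C_1a}{LR}e^{-br}=C_1e^{bC_2}\Theta ,
\]
and $D=\min\{1,1/(5\gamma)\}$. If $\min\{R/a,\tau\}$ is large enough, then
\[
r\ge2,\quad 4Ke^{-b(r-1)}\le\beta,\quad h\le D/4,\quad e^{-\mu h}\ge\pi/4 .
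\]

We first show that the threshold must be small at some level $p$. Let $\psi$ solve $\dot\psi(t)=\beta\psi(t-1)$, with $\psi(s)=\min\{-s,1\}$ for $s\le0$. Then $\psi$ is nondecreasing on $\mathbb{R}^+$, $\psi(0)=0$ and $\psi(1)=\beta/2$. Hence
\[
c_0:=2Kae^{-b(r-1)}/\psi(r-1)\le a .
\]
The solution of \eqref{test} with initial function $c_0\psi_0$ has zero input, and so equals $c_0\psi$, until the first event. By \eqref{perf}, that event occurs at a time $t_1<r-1$. The number $p=c_0\psi(t_1)$ satisfies $p=\rho(t_1,p)$. Therefore
\begin{equation}\label{level}
0<p\le2Kae^{-b(r-1)},\qquad\rho(t,p)\le p\quad(t\ge r-1).
\end{equation}
Now suppose that a solution of any scalar system takes both values $p$ and $-p$ on a closed subinterval of $[r-1,\infty)$. Then this subinterval contains an event time. Otherwise the held sample $\hat x$ would satisfy both $|\hat x-p|<p$ and $|\hat x+p|<p$, which is impossible.

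It remains to produce many such crossings. We have $r+h\le\tau$ and
\[
\tfrac12Lhe^{\mu r}=C_1\frac{a}{2R}e^{dr}\le C_1e^{-dC_2}\le\tfrac12 ,
\]
so Lemma~\ref{L.scalar} applies with $\theta=1/2$ and $\ell=\gamma/2$. Let $J=\lfloor D/(2h)\rfloor\ge D/(4h)$. Take $\varphi(s)=R\sin(\pi s/h)$ on $[-2Jh,0]$, and $\varphi=0$ elsewhere. Since $\varphi(0)=W(\varphi)=0$, the size of $\varphi$ is at most $R$. The functions $x$, $y$ and $\epsilon$ vanish on $[0,r-2Jh]$.

Put $A=LhR/2$, so that $A\ge4p$ by \eqref{level}. For $t\le r$, the quantity $W(x_t)$ involves only $\varphi$, and $|W(x_t)|\le A$. Let $Y=\max_{[0,r]}|y|$. Then $|\epsilon|\le2(Y+A)$ on $[0,r]$, and \eqref{y} gives $Y\le\gamma D(Y+A)$. Thus $Y\le A/4$.

At the times $t=r-jh$, $0\le j\le2J-1$, the integral $W(x_t)$ covers exactly one half-wave of $\varphi$. Its sign alternates with $j$, and its modulus is at least $(2/\pi)e^{-\mu h}A\ge A/2$. At these times, $x=y+W$ alternates in sign and has modulus at least $A/4\ge p$. Each of the $J$ disjoint intervals $[r-(2j+1)h,\,r-2jh]$, $0\le j<J$, therefore contains an event. These intervals lie in $[r-1,r]$, and $J\ge D/(4C_1e^{bC_2}\Theta)$.
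\end{proof}

\begin{remark}
For $\tau\ge d^{-1}\ln(2R/a)$, the number of events in Theorem~\ref{Th.all} is at least a constant times $(R/a)^\nu$. The system that produces them depends on $R/a$ and has delay of order $\ln(R/a)$. The theorem does not cover rules with a timer or a sampling grid, such as those in \cite{BP}, which impose a dwell time by construction.
\end{remark}

We now return to rule \eqref{rule}. Let $\mathcal{T}(R,\tau)$ be the infimum of its inter-event times over all systems in $\mathcal{S}_\tau$ and all initial functions of size at most $R$.

\begin{theorem}\label{Th.exact}
Fix the constants of Definition~\ref{D.class}, $\sigma\ge0$ and $0<b<\mu-\sigma$. Let $\Theta$ be given by \eqref{Theta}.
\begin{itemize}
\item[1)] There is a constant $C$, independent of $a$, $R$ and $\tau$, such that $\Theta/C\le\mathcal{T}(R,\tau)\le C\Theta$ whenever $\min\{R/a,\tau\}\ge C$.
\item[2)] If $\sigma=0$, then $\mathcal{T}(R,\tau)/\Theta\to1$ as $\min\{R/a,\tau\}\to\infty$.
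\end{itemize}
Both statements remain true if $\mathcal{S}_\tau$ is restricted to scalar linear time-invariant systems.
\end{theorem}

\begin{proof}
For $R\ge aG$ we can take $M=R$, $L_1=1$ and $Q=R/a$. Then
\[
1/\Theta=\min\{LQe^{b\tau},\ \tfrac12L(2Q)^\nu\},
\]
so the lower bound in 1) follows from Lemma~\ref{L.restart}(a) and Theorem~\ref{Th.free}. By \eqref{env}, rule \eqref{rule} satisfies \eqref{perf} with $K=\max\{1+\beta e^\mu,G\}$. Among $J\ge2$ events in a unit interval, two consecutive ones are at most $2/J$ apart. Hence Theorem~\ref{Th.all} gives the upper bound in 1).

Now let $\sigma=0$ and fix $\delta\in(0,1)$. All limits below are taken as $\min\{Q,\tau\}\to\infty$. Note that $\tau_R\to\infty$ and $Q\Theta\to0$.

\textit{Lower bound in 2).} Define $H_1$ by $e^{dH_1}=2Q/(1-\delta)$. If $\min\{t_i,\tau\}\le H_1$, then $\min\{t_i,\tau\}\le\tau_R-d^{-1}\ln(1-\delta)$, and Lemma~\ref{L.restart}(a) gives
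\[
\Theta/\Delta_i\le(1-\delta)^{1-\nu}+o(1).
\]
Otherwise, apply Lemma~\ref{L.restart}(b) with $H=H_1/2$. Since $q(t)\le G+Qe^{-dt}$,
\[
2\bar qe^{-dH}\le2Ge^{-dH}+2Qe^{-dt_i}\le1-\delta+o(1).
\]
In this case $\tau_R=H_1+d^{-1}\ln(1-\delta)$, so
\[
\Theta\big(b+4L_0Q+2LQe^{bH_1/2}\big)\to0 .
\]
Thus $\Theta/\Delta_i=o(1)$. These estimates are uniform in the system, the initial function and $i$. Since $\delta$ is arbitrary, $\liminf\mathcal{T}/\Theta\ge1$.

\textit{Upper bound in 2).} Put $\lambda=e^{d\delta/2}$, $r=\tau_R-\delta$, $\bar\rho=ae^{-br}$ and
\[
h=\frac{\lambda\bar\rho}{LR}=\lambda e^{b\delta}\Theta\to0 .
\]
Then $\frac12Lhe^{\mu r}\le\lambda e^{-d\delta}=1/\lambda$, and eventually $r+h\le\tau$. We use \eqref{scalar} with $\theta=1/\lambda$ and $\ell=(1-\theta)\gamma$. Let $\varphi$ be continuous, with $|\varphi|\le R$ and
\[
\varphi(s)=\begin{cases}
0,& s\le-2h,\\
-R,& -2h+h^2\le s\le-h-h^2,\\
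R,& -h+h^2\le s\le-h^2 .
\end{cases}
\]
The value $\varphi(0)>0$ is chosen as follows. The delayed terms vanish up to time $t_*=r-2h$. On $[0,t_*]$, and until the first event,
\[
\epsilon(t)=\mu\varphi(0)\int_0^te^{(\ell-\mu)s}\dd s\ge\varphi(0)(1-e^{-\mu t}).
\]
Choose $\varphi(0)$ so that this increasing function equals $\bar\rho/2$ at $t_*$. Then there is no event in $(0,t_*]$, because the threshold is at least $\bar\rho$ there. Eventually $\varphi(0)\le\bar\rho\le(1-\theta)R$. Since $W(\varphi)=0$, the size of $\varphi$ is then at most $R$.

On $[t_*,r]$ the threshold is $\bar\rho(1+O(h))$. Since $|y(t_*)|\le\bar\rho$, equation \eqref{y} shows that $y$ varies by $O(h\bar\rho)$ on this interval. We have $y(t_*)=\varphi(0)-\bar\rho/2$ and $LhR/2=\lambda\bar\rho/2$. Evaluating $W$ gives, uniformly for $0\le s\le2$,
\[
\frac{x(t_*+sh)-\varphi(0)}{\bar\rho}=-\frac12+\frac\lambda2\max\{-s,\,2s-3\}+O(h).
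\]
The main term decreases linearly on $[0,1]$ and crosses $-1$ at $s=1/\lambda<1$. Hence the first event satisfies
\[
t_1=t_*+h\big(1/\lambda+O(h)\big),\quad x(t_1)=\varphi(0)-\bar\rho\,(1+O(h)).
\]
Taking $s=2$, we find
\[
x(r)-x(t_1)=\bar\rho\Big(\frac{1+\lambda}{2}+O(h)\Big)>\bar\rho .
\]
So $t_2\le r$, and $t_2-t_1\le h(2-1/\lambda+O(h))$. It follows that $\limsup\mathcal{T}/\Theta\le(2\lambda-1)e^{b\delta}$, which tends to $1$ as $\delta\to0$.
\end{proof}

The examples above produce a burst of events driven by the initial function. There is a second source of large $Q$. Measurement errors alone may hold the state at $G$ times the threshold, and $G\to\infty$ as $b\to\mu-\sigma$. For $\sigma=0$ the exponent $\nu$ diverges as well, so \eqref{newlim} decays faster than any exponential of $1/(\mu-b)$. The next theorem shows that this collapse really occurs.

Let $\mathcal{T}_\infty(b)$ be the infimum of $\liminf_i\Delta_i$ over all finite $\tau$, all systems in $\mathcal{S}_\tau$, and all solutions with infinitely many events.

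\begin{theorem}\label{Th.steady}
Fix the constants of Definition~\ref{D.class}, and use rule \eqref{rule} with $\sigma=0$. If $\nu\ge4$ and
\[
\Delta:=\frac{4\nu\sqrt{\nu-1}}{L}\,(2G\omega^4)^{-\nu}\le\frac1\mu ,
\]
then, for some finite $\tau$, a planar time-invariant system in $\mathcal{S}_\tau$ has a solution with $t_i=i\Delta$ for all $i$. For all $b<\mu$ sufficiently close to $\mu$,
\begin{equation}\label{collapse}
\frac{1}{3\nu}\le L\,\mathcal{T}_\infty(b)\Big(\frac{2\gamma}{\mu-b}\Big)^{\nu}\le400\,\nu^{3/2}.
\end{equation}
\end{theorem}

\begin{proof}
The left inequality in \eqref{collapse} follows from \eqref{newlim}, since $G=\gamma\nu/\mu$ and $b+4L_0G=o((2G)^\nu)$. The right inequality follows from the first assertion, since $\Delta\to0$ as $b\to\mu$ and $\omega^{-4\nu}\le(4/3)^{16}<100$ for $\nu\ge4$.

To prove the first assertion, note that $2G\omega^4>1$, and define
\[
e^{dr}=2G\omega^4,\qquad h=\frac{2\sqrt{\nu-1}}{L}e^{-\mu r},\qquad\ell=\frac{\gamma}{\sqrt\nu}.
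\]
Then $r>0$ and $\Delta=2\nu h$. Since $d\Delta\le1/\nu$, we also have $e^{-d\Delta}\ge\omega$.

\textit{The system.} A delay $r'\ge r$ and an $L/2$-Lipschitz function $\Gamma:\mathbb{R}\to\mathbb{R}$ will be chosen below. Let $\tau=r'+h$. Write $x=(\xi,\zeta)$, $\epsilon=(\epsilon_\xi,\epsilon_\zeta)$ and $\phi=(\phi_\xi,\phi_\zeta)$. Let $g(p,p')$ be the median of the three numbers $-L|p|/2$, $\Gamma(p')$ and $L|p|/2$. Consider
\begin{equation}\label{planar}
\begin{aligned}
\dot\xi(t)={}&-\mu\xi(t)+\ell|\epsilon_\zeta(t)|,\\
\dot\zeta(t)={}&-\mu\zeta(t)+g\big(\xi(t-r),\xi(t-r')\big)\\
&-e^{-\mu h}g\big(\xi(t-r-h),\xi(t-r'-h)\big).
\end{aligned}
\end{equation}
The error in $\zeta$ keeps $\xi$ large, and the past of $\xi$ will drive a fast oscillation of $\zeta$ that regenerates the error.

The function $g$ is $L/2$-Lipschitz in the maximum norm, so \eqref{Lip} holds. Put
\begin{align*}
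\widetilde W(\phi)&=\int_{-h}^0e^{\mu s}g\big(\phi_\xi(s-r),\phi_\xi(s-r')\big)\dd s,\\
V(\phi)&=\sqrt\nu\,N(\phi_\xi)+|\phi_\zeta(0)-\widetilde W(\phi)| .
\end{align*}
Since $|g(p,p')|\le L|p|/2$, we have $|\widetilde W(\phi)|\le\sqrt{\nu-1}\,N(\phi_\xi)$. The vector $(\phi_\xi(0),\widetilde W(\phi))$ therefore has norm at most $\sqrt\nu N(\phi_\xi)$, and $V(\phi)\ge\|\phi(0)\|$. Along any solution, $y=\zeta-\widetilde W(x_t)$ satisfies $\dot y=-\mu y$. For $t'>t$, the first equation of \eqref{planar} gives
\[
e^{\mu t'}N(\xi_{t'})\le e^{\mu t}N(\xi_t)+\ell\int_t^{t'}e^{\mu s}|\epsilon_\zeta(s)|\dd s .
\]
Hence $\mathrm{D}^+v\le-\mu v+\gamma\|\epsilon\|$. So \eqref{planar} belongs to $\mathcal{S}_\tau$ for every admissible choice of $r'$ and $\Gamma$.

\textit{The trajectory.} Define a continuous function $S$ on $\mathbb{R}$ by $S(t)=\min\{2t/h-1,1\}$ on $[0,\Delta]$ and $S(t+\Delta)=-S(t)$. Put
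\[
c=\Big(\int_0^he^{-ds}\dd s\Big)^{-1},\quad Z(t)=c\int_0^he^{-ds}S(t-s)\dd s .
\]
Then $c\le1/(\omega h)$ and $Z(t+\Delta)=-Z(t)$. The function $S$ equals $-1$ on $[-h,0]$ and is nondecreasing on $[-h,\Delta]$. Hence $Z(0)=-1$, $Z$ is nondecreasing on $[0,\Delta]$, and $Z=1$ on $[2h,\Delta]$.

Let $E$ be the $\Delta$-periodic function equal to $e^{bt}+Z(t)$ on $[0,\Delta)$. On this interval $E$ increases strictly from $0$ and stays below $1+e$. Moreover, $E\ge2$ on $[2h,\Delta)$. The function
\[
X(t)=\ell\int_0^\infty e^{-ds}E(t-s)\dd s
\]
is $\Delta$-periodic, solves $\dot X=-dX+\ell E$, and satisfies
\begin{equation}\label{Xlow}
X(t)\ge\frac{\ell e^{-d\Delta}}{1-e^{-d\Delta}}\,2(\Delta-2h)\ge\frac{2\ell\omega^2}{d}=\frac{2G\omega^2}{\sqrt\nu}.
\end{equation}
For a constant $A>0$ and all $t\in\mathbb{R}$, define
\[
\xi(t)=Ae^{-bt}X(t),\qquad\zeta(t)=Ae^{-bt}Z(t).
\]
If this curve is sampled at the times $i\Delta$, then $|\epsilon_\zeta(t)|=Ae^{-bt}E(t)$, so the first equation of \eqref{planar} holds. By \eqref{Xlow} and $2\nu\omega^2\ge9/2$,
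\begin{equation}\label{decr}
\dot\xi(t)=-Ae^{-bt}\big(\mu X(t)-\ell E(t)\big)\le-\tfrac12\ell Ae^{-bt}
\end{equation}
between sampling times. Thus $\xi$ is a decreasing bijection from $\mathbb{R}$ onto $(0,\infty)$.

Both $e^{bt}|\epsilon_\xi(t)|$ and $e^{bt}|\epsilon_\zeta(t)|$ are therefore $\Delta$-periodic, and increase strictly from $0$ on $[0,\Delta)$. They are proportional to $A$. Choose $A$ so that $e^{bt}\|\epsilon(t)\|\to a$ as $t\uparrow\Delta$. Along this curve, rule \eqref{rule} then triggers exactly at the times $i\Delta$.

\textit{The second equation.} The function $g^*(t)=cAe^{-bt}S(t)$ satisfies
\[
\zeta(t)=\int_{t-h}^te^{-\mu(t-s)}g^*(s)\dd s .
\]
It is thus enough to arrange that $g(\xi(t-r),\xi(t-r'))=g^*(t)$ for all $t$. Define $\Gamma(\xi(t-r'))=g^*(t)$ for $t\in\mathbb{R}$, and $\Gamma=0$ on $(-\infty,0]$. This function is continuous. Almost everywhere, $|\dot g^*(t)|\le cA(b+2/h)e^{-bt}$. By \eqref{decr}, $\Gamma$ is Lipschitz with constant
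\begin{equation}\label{GammaLip}
2c\,(b+2/h)\,e^{-br'}/\ell .
\end{equation}
Choose $r'\ge r$ so large that this is at most $L/2$. Finally, \eqref{Xlow} and the definitions of $h$ and $r$ give
\begin{align*}
\frac L2\,\xi(t-r)&\ge\frac{\sqrt{\nu-1}}{h}\,e^{-dr}\,\frac{2G\omega^2}{\sqrt\nu}\,Ae^{-bt}\\
&=\frac{Ae^{-bt}}{\omega^{3/2}h}\ge|g^*(t)| .
\end{align*}
The median defining $g$ is therefore $g^*(t)$. So $(\xi,\zeta)$ is the event-triggered solution of \eqref{planar} whose initial function is its own restriction to $[-\tau,0]$.
\end{proof}

System \eqref{planar} is nonlinear, and its functional satisfies $V(\phi)\le(1+2\sqrt\nu)\|\phi\|_\tau$. A linear time-invariant system with such a bound cannot behave in this way, although linear time-invariant systems attain the worst transient.

\begin{proposition}\label{P.LTI}
Let $\sigma=0$, and let $(F,V)\in\mathcal{S}_\tau$. Suppose that $F$ is linear in $(\phi,w)$ and independent of $t$, and that $V(t,\phi)\le\kappa\|\phi\|_\tau$. Then every solution under \eqref{rule} with infinitely many events satisfies
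\[
\liminf_{i\to\infty}\Delta_i\ge\Big(b+\frac{\kappa\Lambda e^{\mu}}{1-e^{-d}}\Big)^{-1},\quad\Lambda=(L+L_0)\gamma+L_0 .
\]
\end{proposition}

\begin{proof}
Write $x=z+\sum_{j\ge0}w_j$. Here $z$ has initial function $\varphi$ and zero error, while $w_j$ has zero initial function and is driven by the restriction of $\epsilon$ to $[j,j+1)$. Assumption~\ref{A1} gives $\|z(t)\|=O(e^{-\mu t})$ and $\|w_j\|\le\gamma ae^{-bj}$. By \eqref{Lip}, $w_j$ is Lipschitz with constant $\Lambda ae^{-bj}$.

For $\eta>0$, the function $w_j(\cdot+\eta)-w_j$ solves the error-free system from time $j+1$, with a history of norm at most $\eta\Lambda ae^{-bj}$. Applying Assumption~\ref{A1} and letting $\eta\to0$, we get
\[
\|\dot w_j(t)\|\le\kappa\Lambda ae^{-bj}e^{-\mu(t-j-1)}
\]
for almost all $t\ge j+1$. The same bound holds on $[j,j+1]$, because $\kappa\ge1$. Summing over $j\le t$ gives
\[
\|\dot x(t)-\dot z(t)\|\le\frac{\kappa\Lambda e^\mu}{1-e^{-d}}\,ae^{-bt}.
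\]
The claim follows from \eqref{move}, since $\|z(t)\|=o(e^{-bt})$.
\end{proof}

\section{Illustrative Examples}\label{Sec4}

In both examples we take $\mu=L=1$, $\gamma=L_0=2$ and $\sigma=0$. All numbers are evaluations of the formulas above.

\begin{example}
Consider the system with distributed delay
\begin{equation}\label{ex.a}
\dot x(t)=\int_{-\tau}^0e^{2s}\sin x(t+s)\dd s-2x(t_i),
\end{equation}
and the system with two discrete delays
\begin{equation}\label{ex.b}
\dot x(t)=\tfrac12\big(x(t-r)-e^{-h}x(t-r-h)\big)-x(t_i),
\end{equation}
where $h=e^{-r}$ and $\tau=r+h$.
\end{example}

For \eqref{ex.a}, take $V_1=|\phi(0)|$ and $V_2=\int_{-\tau}^0e^{2s}|\phi(s)|\dd s$. Then
\[
\mathrm{D}^+v\le\big(V_2-2|x|+2|\epsilon|\big)+\big(|x|-2V_2\big)=-v+2|\epsilon| ,
\]
so the system belongs to $\mathcal{S}_\tau$ for every $\tau\le\infty$. System \eqref{ex.b} belongs to $\mathcal{S}_\tau$ by Lemma~\ref{L.scalar} with $\theta=1/2$.

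Let $b=1/2$, and let the initial function have size at most $10a$. Then $\nu=2$ and $G=4$, and we can take $Q=10$. For both systems and all delays, Theorem~\ref{Th.free} gives $\Delta_i\ge4.2\times10^{-4}$. In contrast, \eqref{old} shows that $T^*<10^{-22}$ once $\tau\ge100$. For \eqref{ex.a}, a bound independent of the delay could also be read from the decay of the kernel. The coefficients of \eqref{ex.b} do not decay with the delay, and there the cancellation in Lemma~\ref{L.restart} is what gives the bound.

\begin{example}
Let $b=0.9$, so that the threshold decays at ninety percent of the dissipation rate, and consider system \eqref{planar}.
\end{example}

Here $\nu=10$, $G=20$, $r\approx32.7$ and $h\approx3.9\times10^{-14}$. By \eqref{GammaLip}, the choice $r'=72$ is admissible. The system satisfies Assumptions~\ref{A1} and~\ref{A2} with $\mu,\gamma,L,L_0\in\{1,2\}$, and its state converges exponentially. Nevertheless, it has a solution along which the control is updated every $\Delta\approx7.7\times10^{-13}$ time units forever.

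By \eqref{newlim}, no system in the class has a long-run inter-event time below $3.5\times10^{-18}$. The functional of \eqref{planar} satisfies $V(\phi)\le8\|\phi\|_\tau$. For linear time-invariant systems with the same bound, Proposition~\ref{P.LTI} guarantees a long-run inter-event time of at least $5.4\times10^{-4}$.

\section{Conclusions}\label{Sec5}

For given Lyapunov and Lipschitz constants and a given size of the initial function, the rule of \cite{ZGB} with $b<\mu-\sigma$ has a minimum inter-event time that does not depend on the delay. In the class $\mathcal{S}_\tau$, the order of the worst case stops deteriorating once $\tau$ exceeds $\ln(2R/a)/(\mu-b)$. The resulting exponent $\mu/(\mu-b)$ cannot be lowered by any threshold of the form \eqref{general} with the same convergence guarantee.

The exact constant in Theorem~\ref{Th.exact} and the long-run example of Theorem~\ref{Th.steady} were obtained only for $\sigma=0$. For $\sigma>0$, the bound \eqref{newlim} is of order $(\mu-\sigma-b)^{\mu/\sigma}$ as $b\to\mu-\sigma$, and we do not know whether this order is attained. The solution in Theorem~\ref{Th.steady} starts from a specially constructed initial function. It remains open whether a time-invariant system can sustain the same event rate on an open set of initial functions.

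\end{document}
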